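# The Price of Unknown Interference in Weak-Noise Modulation–Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional parameter is modulated onto a power-limited signal of length $n$ and estimated at the output of a Gaussian channel that also adds an unknown deterministic interference. Merhav observed that interference with absolutely summable expansion coefficients leaves the optimal weak-noise exponent unchanged. We determine what such interference does cost, and how far summability can be relaxed, under a worst-case criterion with a fixed outage probability.

Suppose that the coefficients, with respect to a complete orthogonal system of unit-power waveforms, have $\ell_1$ norm at most $A$ noise standard deviations. At every signal-to-noise ratio $\gamma\ge2$, the optimal $q$-th power error then grows by the factor $\exp\{(q/d)(\kappa+o(1))A\sqrt{n\ln n}\}$, where $\kappa=\sqrt{\gamma(\gamma+4)}/(2+2\gamma)$. This formula is false for $\gamma\le1.18$. With common randomness, the constant is $\gamma/(2+2\gamma)$ for every $\gamma$.

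For an arbitrary closed convex class $\mathcal S$ of interference signals, the logarithm of the factor equals $n-\mathbf E\,\mathrm{dist}^2(\mathbf Z,\mathcal S-\mathcal S)$, where $\mathbf Z$ is the noise, up to multiplicative constants and an additive $O(\sqrt n)$ term. Hence the exponent is preserved if and only if this quantity is $o(n)$.

## 1 Introduction

Consider the transmission of a vector parameter $\mathbf u\in[0,1]^d$ over the channel

$$y_t=x_t+s_t+z_t,\qquad t=1,\dots,n. \tag{1}$$

Here $\mathbf x=f_n(\mathbf u)$ is a power-limited signal, $\{z_t\}$ is white Gaussian noise, and $\mathbf s=(s_1,\dots,s_n)$ is a deterministic interference. The two terminals know only that $\mathbf s$ belongs to a given class. How much estimation accuracy is lost because of $\mathbf s$, when both the modulator and the estimator are optimized?

In the weak-noise formulation, an outage event of small probability is set aside, and the error cost is averaged over its complement. For $\mathbf s=\mathbf 0$, Merhav [1], extending [2], found the best exponential decay rate $E(\gamma)$ of this cost at signal-to-noise ratio (SNR) $\gamma$. In [1, Section 3] he also considered $s_t=\sum_ic_i\phi_{i,t}$, with known, uniformly bounded basis functions, such as sines and cosines, and unknown, absolutely summable coefficients. Appealing to the universal decoder of [3], he concluded that $E(\gamma)$ is still achieved.

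This leaves two questions. First, are these nuisance parameters really free, or is their cost just invisible in the exponent? Second, which other classes of interference can be tolerated? We study both in the worst case over the class, the same criterion that [1] applies to $\mathbf u$.

Theorem 1 concerns an $\ell_1$ bound on the coefficients of $m$ orthogonal waveforms, where $\sqrt n\ll m\le n$. The logarithm of the optimal cost increases by a term of order $\sqrt{n\ln(m^2/n)}$, which dominates the usual $\sqrt n$ correction due to the outage constraint. We find its exact constant for $\gamma\ge2$, and bound it from both sides for $\gamma<2$. Theorem 2 treats every closed convex class. It determines the loss up to constant factors and $O(\sqrt n)$, and so replaces summability by a condition that is both necessary and sufficient.

The model is an arbitrarily varying channel. For interference in a Euclidean ball, the capacity was found by Hughes and Narayan [4] for random codes, and by Csiszár and Narayan [5] for deterministic codes and average error; see also [6]. Our criterion corresponds to maximal error, so the interference may in effect depend on the codeword. It can then combine cancellation with added noise, as in the scale-and-babble attack of Zhang, Vatedka, Jaggi and Sarwate [7]. At first order, an independent interferer sees a capacity-achieving code as Gaussian noise [8], [9]. To our knowledge, these works give neither the second-order term for an $\ell_1$ class nor the loss for a general convex class.

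Several of our tools have precedents. Sparse spikes at the detection threshold are the least favorable signals of Donoho and Johnstone [10]. List decoding followed by pairwise tests, with a doubly exponential bound for selecting the code, follows Csiszár and Körner [11]. The principle that a good code must produce nearly Gaussian outputs was developed by Polyanskiy and Verdú [12]. The main difficulty here is that the modulator may be adapted to the class, and may avoid the signals that are easy to attack. Both of our converses show that avoiding them makes the output measurably non-Gaussian, which is itself costly.

Section 2 formulates the problem, and Section 3 states and discusses the results. Sections 4 and 5 contain the proofs, and Section 6 concludes.

## 2 Notation, Problem Formulation and Assumptions

### 2.1 Notation

Amplitudes are measured in noise standard deviations, so $\mathbf Z\sim\mathcal N(0,I_n)$ and the allowed power is $\gamma>0$. We write

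$$v=1+\gamma,\qquad \alpha=\gamma/v,\qquad C=\tfrac12\ln v .$$

The density of $\mathcal N(0,tI)$, in dimension $1$ or $n$, is $\varphi_t$. The Gaussian tail function is $Q$, and $[x]_+=\max\{x,0\}$.

The letter $K$ denotes a constant that may change from line to line. Constants may depend on the fixed parameters of the problem and of the proof. They never depend on $n$, on the codeword, on $\mathbf s$, or, in Section 5, on the class.

### 2.2 Problem Formulation and Assumptions

Let $\mathcal S\subseteq\mathbb R^n$ be the class of interference signals, and fix $\delta\in(0,1)$. A system consists of a modulator with $\|f_n(\mathbf u)\|^2\le n\gamma$, an estimator $g_n$, and outage sets $\mathcal O(\mathbf u,\mathbf s)$ with $\Pr\{\mathbf Z\in\mathcal O(\mathbf u,\mathbf s)\}\le\delta$. The error cost is that of [1], namely $\rho(\boldsymbol\epsilon)=\sum_{i=1}^de^{-na_i}|\epsilon_i|^q$ with $q\ge1$. Define

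$$D_n(\mathcal S)=\inf\ \sup_{\mathbf u\in[0,1]^d,\ \mathbf s\in\mathcal S}\mathbf E\Big\{\rho\big(g_n[f_n(\mathbf u)+\mathbf s+\mathbf Z]-\mathbf u\big)\ \Big|\ \mathbf Z\notin\mathcal O(\mathbf u,\mathbf s)\Big\},$$

where the infimum is over all systems. No regularity beyond measurability is imposed. Put

$$E(\gamma)=\frac{qC+\sum_ia_i}{d},\qquad R_i^*=\frac{E(\gamma)-a_i}{q},$$

so that $\sum_iR_i^*=C$. We assume throughout that all $R_i^*$ are positive. This is Assumption A.1 of [1] with strict inequality, and it always holds for equal weights.

The *penalty* $\Delta_n(\mathcal S)$ is defined by

$$D_n(\mathcal S)=\exp\Big\{-nE(\gamma)+\frac qd\,\Delta_n(\mathcal S)\Big\}.$$

We write $\tilde\Delta_n(\mathcal S)$ for the penalty with *common randomness*. There the system may depend on a random key, independent of $\mathbf Z$, and probabilities and expectations are also taken over the key, for fixed $(\mathbf u,\mathbf s)$.

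## 3 Main Results

Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_m\in\mathbb R^n$ be orthogonal, with $\|\boldsymbol\phi_i\|^2=n$. Sines and cosines at the Fourier frequencies are an example. For a fixed $A>0$, let

$$\mathcal S_{n,m}=\Big\{\sum_{i=1}^mc_i\boldsymbol\phi_i:\ \sum_{i=1}^m|c_i|\le A\Big\}.$$

For $b,\beta\in[0,1]$, define

$$F(b)=\frac{\gamma\sqrt{1-b^2}+2b\sqrt\gamma}{2(1+\gamma)},\qquad \kappa(\beta)=\max_{0\le b\le\sqrt\beta}F(b).$$

**Theorem 1.** *Let $m\le n$ and $m/\sqrt n\to\infty$, and put $B_n=A\sqrt{n\ln(m^2/n)}$.*

*(a) If $\gamma\ge2$, then*

$$\lim_{n\to\infty}\frac{\Delta_n(\mathcal S_{n,m})}{B_n}=\frac{\sqrt{\gamma(\gamma+4)}}{2(1+\gamma)}. \tag{2}$$

*(b) For every $\gamma>0$,*

$$\kappa(\alpha)\le\liminf_{n\to\infty}\frac{\Delta_n(\mathcal S_{n,m})}{B_n}\le\limsup_{n\to\infty}\frac{\Delta_n(\mathcal S_{n,m})}{B_n}\le\kappa\Big(\frac{1+\alpha}2\Big).$$

*In particular, (2) is false for $\gamma<(\sqrt{33}-1)/4\approx1.186$.*

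*(c) For every $\gamma>0$, we have $\tilde\Delta_n(\mathcal S_{n,m})/B_n\to\gamma/(2+2\gamma)$.*

For a convex set $\mathcal K$ containing the origin, define

$$\Phi(\mathcal K)=n-\mathbf E\,\mathrm{dist}^2(\mathbf Z,\mathcal K)=\mathbf E\sup_{\mathbf s\in\mathcal K}\big[2\langle\mathbf s,\mathbf Z\rangle-\|\mathbf s\|^2\big].$$

For a subspace this is the dimension, and for a cone it is the statistical dimension of [13]. The same supremum appears in Chatterjee's analysis of least squares [14], and related functionals govern universal coding [15].

**Theorem 2.** *There are constants $c,K>0$, depending only on $\gamma$, $\delta$ and the parameters of the error cost, such that for every $n$ and every nonempty closed convex set $\mathcal S\subseteq\mathbb R^n$,*

$$c\,\Phi(\mathcal S-\mathcal S)-K\sqrt n\ \le\ \Delta_n(\mathcal S)\ \le\ K\,\Phi(\mathcal S-\mathcal S)+K\sqrt n .$$

*Consequently, a sequence of such classes satisfies $-\frac1n\ln D_n(\mathcal S_n)\to E(\gamma)$ if and only if $\Phi(\mathcal S_n-\mathcal S_n)=o(n)$.*

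Taking $\mathcal S=\{\mathbf 0\}$ shows that the penalty without interference is $O(\sqrt n)$. The term in Theorem 1 is therefore due entirely to the interference. Also, $\Phi(\mathcal S_{n,m}-\mathcal S_{n,m})\le m$, so no such term arises when $m=O(\sqrt n)$.

**The origin of the constant.** The following description is informal. Let $\lambda=\sqrt{\ln(m^2/n)}$. In the coordinates of the basis, the interference places spikes of height $\theta\lambda$ against signal components of size $b\sqrt\gamma\lambda$. Each spike both adds noise and cancels part of the signal. Spending the whole budget this way costs the system $B_n(\gamma\theta+2b\sqrt\gamma)/(2v)$ nats, provided that the spikes cannot be located.

Large components are rare, so they offer fewer hiding places. For a Gaussian codeword, the spikes stay hidden when $\theta^2+b^2\le1$, and maximizing over this disk gives (2). With common randomness, the interference cannot aim at large components, so $b=0$.

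**The role of the SNR.** The modulator can respond by clipping its large components. The converse shows that clipping at a level $b^2<\alpha$ is too expensive. The direct part shows that clipping at $b^2>(1+\alpha)/2$ is essentially free. The best unrestricted attack has $b^2=4/(\gamma+4)$, which clipping cannot prevent once $\gamma\ge2$.

**How far summability can be relaxed.**

*1. Other norms.* Take $m=n$ and impose $\|\mathbf c\|_p\le A$, where $1<p\le2$. Hölder's inequality gives

$$\Phi(\mathcal S-\mathcal S)\le4A\sqrt n\,\mathbf E\|\mathbf Z\|_{p/(p-1)}=O(n^{3/2-1/p}).$$

In the coordinates of the basis, the choice $s_j=\min\{A,\frac12\}\,n^{1/2-1/p}\,\mathrm{sgn}(Z_j)$ gives a lower bound of the same order. Thus $\Delta_n$ is of order $n^{3/2-1/p}$. The exponent $E(\gamma)$ survives for every $p<2$, and is lost at $p=2$.

*2. Overcomplete systems.* Keep the $\ell_1$ bound, but allow any $m$ waveforms of at most unit power. Then $\Phi(\mathcal S-\mathcal S)\le4A\sqrt{2n\ln(2m)}$, so the exponent survives if $\ln m=o(n)$. If the waveforms are all the sign patterns on $\lfloor\epsilon n\rfloor$ samples, then $\mathcal S$ is a cube, $\Phi$ is of order $n$, and the exponent is lost. Bounded basis functions and an $\ell_1$ bound alone therefore give no guarantee that is uniform over the class.

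## 4 Proof of Theorem 1

### 4.1 Reduction to Channel Coding

Let $M^*(\delta)$ be the largest size of a code with codewords of energy at most $n\gamma$ whose error probability over (1) is at most $\delta$, for every message and every $\mathbf s\in\mathcal S$. Put $L(\delta)=nC-\ln M^*(\delta)$.

**Lemma 1.** *For any nonempty $\mathcal S$ and $\delta<\delta'<1$,*

$$L(\delta')-K\le\Delta_n(\mathcal S)\le d\,[L(\delta)]_++K .$$

*The factor $d$ may be omitted if $L(\delta)\le n\min_iR_i^*$. The same statements hold with common randomness.*

*Proof.* Suppose $R_i\ge0$ and $n\sum_iR_i\le\ln M^*(\delta)$. As in [1], quantize $u_i$ uniformly to $\lfloor e^{nR_i}\rfloor$ levels, encode the indices, and let the outage be a decoding error. The cost is at most $\sum_ie^{-n(a_i+qR_i)}$.

With $L=[L(\delta)]_+\le nC$, take $R_i=R_i^*(1-L/(nC))\ge R_i^*-L/n$. Under the additional hypothesis, take $R_i=R_i^*-L/(dn)$. This gives the two upper bounds.

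Conversely, consider a system with cost at most $D>0$, and put $t_i=[De^{na_i}/(\delta'-\delta)]^{1/q}$. By Markov's inequality, for every $(\mathbf u,\mathbf s)$, with probability at least $1-\delta'$ we have $|\hat u_i-u_i|<t_i$ for all $i$. Restrict $\mathbf u$ to a grid with spacings $2t_i$. This gives $M^*(\delta')\ge\prod_i(2t_i)^{-1}$, which is the lower bound. A key changes neither argument. ∎

It therefore suffices to prove both theorems with $L(\delta)$ in place of $\Delta_n$, for every $\delta\in(0,1)$.

The function $F$ is strictly concave. Its maximum is the right side of (2), attained at $b^2=4/(\gamma+4)$. This value of $b^2$ is at most $\alpha$ exactly when $\gamma\ge2$. It exceeds $(1+\alpha)/2$ exactly when $2\gamma^2+\gamma<4$. So only the inequalities in (b), and part (c), need proof.

Rotate the coordinates so that

$$\mathcal S=\{\mathbf s:\ \|\mathbf s\|_1\le r,\ s_j=0\text{ for }j>m\},\qquad r=A\sqrt n .$$

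With $\lambda=\sqrt{\ln(m^2/n)}$, we have

$$B_n=r\lambda,\qquad me^{-\lambda^2/2}=\sqrt n,\qquad \lambda\to\infty,\qquad\lambda^2\le\ln n.$$

In the rest of this section, $n$ is sufficiently large.

### 4.2 Achievability

Fix $b>0$ with $(1+\alpha)/2<b^2<1$.

**Step 1: a clipped input.** Let $p$ be the $\mathcal N(0,\gamma')$ density conditioned on $|x|\le\tau$, where $\tau=b\lambda\sqrt{\gamma'}$. Choose $\gamma'$ so that $p$ has variance $\gamma$; then $\gamma'\to\gamma$. Put $v'=1+\gamma'$, $\alpha'=\gamma'/v'$, and

$$H(y)=\int_{-\tau}^{\tau}\varphi_{\alpha'}(x-\alpha'y)\,dx .$$

Without interference, the output density and the posterior density on $[-\tau,\tau]$ are

$$p_Y(y)=\frac{\varphi_{v'}(y)H(y)}{1-2Q(b\lambda)}\le2\varphi_{v'}(y),\qquad V_0(x|y)=\frac{\varphi_{\alpha'}(x-\alpha'y)}{H(y)} .$$

Let $Y'\sim\varphi_{v'}$. Bounding the divergence by the $\chi^2$ distance gives

$$D(p_Y\|\varphi_{v'})\le4\,\mathbf E[1-H(Y')]^2=4\Pr\{|X_1|>\tau,\ |X_2|>\tau\},$$

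where $X_1,X_2$ are conditionally independent $\mathcal N(\alpha'Y',\alpha')$ variables. They are jointly Gaussian, with variance $\gamma'$ and correlation coefficient $\alpha'$. The last event forces $|X_1+X_2|>2\tau$ or $|X_1-X_2|>2\tau$. Hence

$$D(p_Y\|\varphi_{v'})\le8\exp\Big\{-\frac{b^2\lambda^2}{1+\alpha'}\Big\}=o(e^{-\lambda^2/2}).$$

The entropy of $p_Y$ is $\frac12\ln(2\pi v')+\frac v{2v'}-D(p_Y\|\varphi_{v'})$. Since $\ln v'+v/v'\ge\ln v+1$, the input $p$ has mutual information at least $C-o(e^{-\lambda^2/2})$.

**Step 2: a robust posterior.** On $|x|\le\tau$, define the conditional density

$$V(x|y)=[1-\eta(y)]V_0(x|y)+\frac{\eta(y)}{2\tau},\qquad \eta(y)=\frac1{2\lambda}\min\Big\{1,\exp\Big(\frac{y^2}{2v'}-\frac{\lambda^2}2\Big)\Big\}.$$

Splitting the integral at $|y|=\lambda\sqrt{v'}$ shows that

$$m\int\eta(y)p_Y(y)\,dy=O(\sqrt n). \tag{3}$$

For $|x|\le\tau$, put $s_0=\sqrt{\lambda^2-x^2/\gamma'}\ge1$. We claim that for all real $s,z$, with $y=x+s+z$,

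$$\ln\frac{V_0(x|x+z)}{V(x|y)}\le2\eta(y)+|s|\Big[\frac{\alpha's_0}2+\frac{|x|}{v'}+K(\ln\lambda+z^2)\Big]. \tag{4}$$

We first bound the terms involving $H$. Since $[\alpha'x-1,\alpha'x+1]\subseteq[-\tau,\tau]$, we have $H(x+z)\ge2\varphi_{\alpha'}(1+|z|)$. Thus

$$0\le-\ln H(x+z)\le K(1+z^2).$$

Moreover, $H$ is log-concave, being a rescaled convolution of log-concave functions. Comparing slopes of $\ln H$ gives

$$\ln\frac{H(y)}{H(x+z)}\le-|s|\ln H(x+z-\mathrm{sgn}\,s)\le K|s|(1+z^2).$$

Suppose that $|s|\le s_0$. We use $V\ge(1-\eta)V_0$, the inequality $-\ln(1-\eta)\le2\eta$, and the identity

$$\ln\frac{V_0(x|x+z)}{V_0(x|y)}=\frac{\alpha's^2}2-\frac{sx}{v'}+\alpha'sz+\ln\frac{H(y)}{H(x+z)} .$$

Together these give (4).

Suppose instead that $|s|>s_0$. We use $V\ge\eta(y)/(2\tau)$. With $w=x-\alpha'(x+z)$, the left side of (4) is at most

$$K(\ln\lambda+z^2)+\Big[\frac{\lambda^2}2-\frac{y^2}{2v'}-\frac{w^2}{2\alpha'}\Big]_+ .$$

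Since $w^2/\alpha'+(x+z)^2/v'=x^2/\gamma'+z^2$, the expression in brackets equals

$$\frac{s_0^2-z^2}2-\frac{s^2+2s(x+z)}{2v'}\le\frac{\alpha's_0^2}2+\frac{|s|(|x|+|z|)}{v'} .$$

As $|s|>s_0\ge1$, inequality (4) follows in this case too.

Finally, write $|x|=t\lambda\sqrt{\gamma'}$ with $t\le b$. Then

$$\frac{\alpha's_0}2+\frac{|x|}{v'}=\lambda\,\frac{\gamma'\sqrt{1-t^2}+2t\sqrt{\gamma'}}{2v'}\le[\kappa(b^2)+o(1)]\lambda . \tag{5}$$

**Step 3: a threshold test.** Let $\mathbf X$ have independent components, with density $p$ for $j\le m$ and $\varphi_\gamma$ for $j>m$. Define

$$\Gamma(\mathbf x,\mathbf y)=\sum_{j\le m}\ln\frac{V(x_j|y_j)}{p(x_j)}+\sum_{j>m}\ln\frac{\varphi_1(y_j-x_j)}{\varphi_v(y_j)} .$$

Then $\mathbf Ee^{\Gamma(\mathbf X,\mathbf y)}=1$ for every $\mathbf y$.

Let $\Gamma_0$ be the same expression with $V_0$ in place of $V$; this is the information density. By Step 1, $\Gamma_0(\mathbf X,\mathbf X+\mathbf Z)$ has mean at least $nC-\sqrt n$. Its variance is $O(n)$, because $0\le-\ln p_Y(y)\le K(1+y^2)$ by Jensen's inequality.

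Let $\mathcal T$ be the set of $\mathbf x$ in the support of $\mathbf X$ such that $\|\mathbf x\|^2\le n\gamma$ and

$$\mathbf E\Big\{[nC-\Gamma_0(\mathbf x,\mathbf x+\mathbf Z)]_++\sum_{j\le m}\eta(x_j+Z_j)\Big\}\le K\sqrt n .$$

By the central limit theorem, the first condition has probability tending to $1/2$. By (3) and Markov's inequality, the second fails with probability at most $1/8$ when $K$ is large. Hence $\Pr\{\mathbf X\in\mathcal T\}\ge1/4$. Let $\mu$ be the law of $\mathbf X$ conditioned on $\mathcal T$.

Fix $\mathbf x\in\mathcal T$ and $\mathbf s\in\mathcal S$. Shifting a standard Gaussian law moves it, in total variation, by at most the length of the shift. Therefore

$$\mathbf E\,\eta(x_j+s_j+Z_j)\le\mathbf E\,\eta(x_j+Z_j)+|s_j|.$$

Also $\mathbf E\sum_j|s_j|Z_j^2\le r$. Sum (4) over $j\le m$, and apply (5) and Markov's inequality. We obtain a threshold $T=nC-[\kappa(b^2)+o(1)]r\lambda$, independent of $(\mathbf x,\mathbf s)$, such that

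$$\Pr\{\Gamma(\mathbf x,\mathbf x+\mathbf s+\mathbf Z)<T\}\le\delta/2 . \tag{6}$$

On the other hand, for every $\mathbf y$,

$$\mu\{\mathbf x':\ \Gamma(\mathbf x',\mathbf y)\ge T\}\le4e^{-T}. \tag{7}$$

**Step 4: one code for all interference signals.** Call $\mathbf x$ and $\mathbf x'$ *close* if $\mathrm{dist}(\mathbf x'-\mathbf x,2\mathcal S)\le n^{1/4}$. This implies $\|\mathbf x'-\mathbf x\|_1\le2r+n^{3/4}$. An $\ell_1$ ball of radius $R$ has volume $(2R)^n/n!$, and $\mu$ has density at most $K^n$. So a sample from $\mu$ is close to a given point with probability at most $(Kn^{-1/4})^n\le4e^{-T}$.

For a pair that is not close, let $\mathbf e$ be the unit vector pointing to $\mathbf x'-\mathbf x$ from its projection on $2\mathcal S$. Define

$$\mathcal H(\mathbf x,\mathbf x')=\{\mathbf y:\ \langle\mathbf e,\ \mathbf y-(\mathbf x+\mathbf x')/2\rangle<0\}.$$

Since $\mathcal S$ is symmetric, $\mathcal H(\mathbf x,\mathbf x')$ and $\mathcal H(\mathbf x',\mathbf x)$ are disjoint. Since it is convex, $\langle\mathbf e,\mathbf x'-\mathbf x-2\mathbf s\rangle\ge n^{1/4}$ for all $\mathbf s\in\mathcal S$. Consequently,

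$$\Pr\{\mathbf x+\mathbf s+\mathbf Z\notin\mathcal H(\mathbf x,\mathbf x')\}\le\epsilon_n:=e^{-\sqrt n/8}.$$

Draw $M=\lfloor\delta e^T/64\rfloor$ codewords independently from $\mu$. For $k\ne i$, let $U_{ik}(\mathbf s)$ be the probability, over the noise, that $\mathbf Y=\mathbf x_i+\mathbf s+\mathbf Z$ satisfies both $\Gamma(\mathbf x_k,\mathbf Y)\ge T$ and $\mathbf Y\notin\mathcal H(\mathbf x_i,\mathbf x_k)$. Set $U_{ik}(\mathbf s)=0$ for close pairs.

Given $\mathbf x_i$, these variables are independent and lie in $[0,\epsilon_n]$. By (7), their means sum to at most $\delta/16$. Since $e^t\le1+2t$ on $[0,1]$, the Chernoff bound gives

$$\Pr\Big\{\sum_{k\ne i}U_{ik}(\mathbf s)>\delta/4\Big\}\le\exp\{-\delta/(8\epsilon_n)\}.$$

The set $\mathcal S$ contains a Euclidean $(\delta/4)$-net with at most $(1+8r/\delta)^n$ points. By the union bound, with probability tending to one, the above sum is at most $\delta/4$ for every $i$ and every net point. The expected fraction of codewords with a close partner is at most $1/16$. We may therefore fix a codebook in which all these sums are at most $\delta/4$ and at least half the codewords have no close partner. Keep only those codewords.

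The decoder lists the indices with $\Gamma(\mathbf x_i,\mathbf y)\ge T$. It outputs a listed $i$ such that $\mathbf y\in\mathcal H(\mathbf x_i,\mathbf x_k)$ for every other listed $k$. There is at most one such index. By (6), the error probability is at most $3\delta/4$ at every net point. By the total variation bound, it is at most $\delta$ on all of $\mathcal S$.

Thus $L(\delta)\le[\kappa(b^2)+o(1)]B_n$. Letting $b^2\downarrow(1+\alpha)/2$ proves the upper bound in (b).

**Common randomness.** Let the key be a codebook drawn from $\mu$. For fixed $\mathbf s$, we have $\mathbf E_\mu\sum_j|s_j||X_j|\le4\sqrt\gamma\,r$. The term $|x|/v'$ in (4) therefore contributes only $O(\sqrt n)$ in expectation. Since $s_0\le\lambda$, inequality (6) holds on average over $\mu$ with $T=nC-[\alpha/2+o(1)]r\lambda$. By (7), threshold decoding of $\lfloor\delta e^T/8\rfloor$ codewords has error probability at most $\delta$. This is the upper bound in (c).

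### 4.3 Converse

We use the following standard counting bound.

**Lemma 2.** *Suppose that $M$ messages with output densities $W_1,\dots,W_M$ can be decoded with average error probability at most $\delta$. Suppose also that some density $\psi$ satisfies $W_i\{\ln(W_i/\psi)>T\}\le(1-\delta)/2$ for all $i$. Then $\ln M\le T+\ln\frac2{1-\delta}$.*

*Proof.* The decoding set $\mathcal D_i$ satisfies $W_i(\mathcal D_i)\le e^T\psi(\mathcal D_i)+(1-\delta)/2$. Sum over $i$. ∎

For $\|\mathbf x\|^2\le n\gamma$ and $\|\mathbf s\|^2\le n$, the variable $\ln[\varphi_1(\mathbf s+\mathbf Z)/\varphi_v(\mathbf x+\mathbf s+\mathbf Z)]$ has variance $O(n)$ and mean

$$nC-\frac{n\gamma-\|\mathbf x\|^2}{2v}-\frac\alpha2\|\mathbf s\|^2+\frac{\langle\mathbf x,\mathbf s\rangle}v . \tag{8}$$

We record one consequence. Suppose that $M$ codewords are decodable without interference, and that each satisfies $\Pr\{\mathbf x+\mathbf Z\notin\mathcal B\}\le(1-\delta)/4$ for a common set $\mathcal B$. In Lemma 2, take $\psi$ to be $\varphi_v$ conditioned on $\mathcal B$. By (8) and Chebyshev's inequality,

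$$\ln M\le nC+K\sqrt n+\ln\Pr\{\sqrt v\,\mathbf Z\in\mathcal B\}. \tag{9}$$

Now fix $0<b<b_1<b_2<\sqrt\alpha$, and put

$$\theta=\sqrt{1-b_2^2},\qquad m_0=me^{-b_2^2\lambda^2/2}=\sqrt n\,e^{\theta^2\lambda^2/2}.$$

Consider any code with maximal error probability at most $\delta$. Call a codeword *rich* if at least $m_0$ of its first $m$ components satisfy $x_j\ge b\sqrt\gamma\lambda$. Otherwise, call it *poor*. We bound the two subcodes separately.

**Rich codewords.** Let $k=\lfloor r/(\theta\lambda)\rfloor$ and $\ell=\lceil e^{\theta^2\lambda^2/2}\rceil$, so that $k\ell\le m_0$. Among the large components of $\mathbf x$, select $k$ disjoint groups $\mathcal G_1,\dots,\mathcal G_k$ of size $\ell$. Independently in each group, choose one index uniformly. Let $\mathbf S$ equal $-\theta\lambda$ at the chosen indices and zero elsewhere.

Then $\mathbf S\in\mathcal S$, so the error probability is still at most $\delta$. The output density is

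$$W_{\mathbf x}(\mathbf y)=\varphi_1(\mathbf y-\mathbf x)\prod_{i=1}^k\Lambda_i,\qquad \Lambda_i=\frac1\ell\sum_{j\in\mathcal G_i}e^{-\theta\lambda(y_j-x_j)-\theta^2\lambda^2/2}.$$

Given $\mathbf S$, the chosen index $j$ contributes at most $e^{\lambda|Z_j|}$ to $\Lambda_i$. The other terms are independent of $Z_j$ and have total mean at most one. By Jensen's inequality, $\mathbf E\ln(1+\Lambda_i)\le\ln3+\lambda$. Markov's inequality then gives $\sum_i\ln\Lambda_i\le K\sqrt n$, except with probability $(1-\delta)/4$.

Furthermore,

$$\|\mathbf S\|^2=k\theta^2\lambda^2\le n,\qquad \langle\mathbf x,\mathbf S\rangle\le-k\theta b\sqrt\gamma\lambda^2,\qquad k\theta\lambda=r-O(\lambda).$$

Apply (8) conditionally on $\mathbf S$, and then Lemma 2 with $\psi=\varphi_v$. This yields

$$\ln M_{\rm rich}\le nC-\frac{\gamma\theta+2b\sqrt\gamma}{2v}\,r\lambda+K\sqrt n . \tag{10}$$

**Poor codewords.** Here we take $\mathbf s=\mathbf 0$ and show that the output has a non-Gaussian tail. Put

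$$t_1=\frac{b\sqrt\gamma\lambda}\alpha,\qquad t_3=\frac{b_1\sqrt\gamma\lambda}\alpha,\qquad h=\frac{t_3-t_1}2,\qquad t_2=t_1+h,$$

and let $J_i=[t_i,t_i+1/\lambda]$ for $i=1,2,3$. Define

$$G(t)=\frac1m\sum_{j\le m}\frac{\varphi_1(t-x_j)}{\varphi_v(t)}=\frac{\sqrt v}m\sum_{j\le m}\exp\Big\{\frac{x_j^2}{2\gamma}-\frac{(x_j-\alpha t)^2}{2\alpha}\Big\}.$$

For $t\in J_2$, split the last sum into three parts.

- A term with $x_j\le\alpha(t-h)$ is at most $e^{-\alpha h^2/2}$ times the corresponding term of $G(t-h)$.
- A term with $x_j\ge\alpha(t+h)$ is at most $e^{-\alpha h^2/2}$ times the corresponding term of $G(t+h)$.
- The remaining terms have $b\sqrt\gamma\lambda<x_j<b_1\sqrt\gamma\lambda+1/\lambda$. There are fewer than $m_0$ of them, and each is at most $Ke^{b_1^2\lambda^2/2}$.

Hence

$$G(t)\le e^{-\alpha h^2/2}\,[G(t-h)+G(t+h)]+Ke^{-(b_2^2-b_1^2)\lambda^2/2}. \tag{11}$$

Let $n_i(\mathbf y)$ be the number of indices $j\le m$ with $y_j\in J_i$. Put $\mu_i=\mathbf E\,n_i(\mathbf x+\mathbf Z)$ and $\nu_i=\mathbf E\,n_i(\sqrt v\,\mathbf Z)$. On each $J_i$, the density $\varphi_v$ varies by a bounded factor. So $\mu_i/\nu_i$ is within a constant factor of the average of $G$ on $J_i$. Since $h\to\infty$, averaging (11) gives

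$$\frac{\mu_2}{\nu_2}\le o(1)\Big(1+\frac{\mu_1}{\nu_1}+\frac{\mu_3}{\nu_3}\Big),$$

uniformly over poor codewords. At least one of the three ratios must therefore lie outside $(1/4,4)$.

Next, $t_3^2/v=b_1^2\lambda^2/\alpha$. Hence

$$\nu:=\min_i\nu_i\ge\frac{\sqrt n}{K\lambda}\exp\Big\{\Big(1-\frac{b_1^2}\alpha\Big)\frac{\lambda^2}2\Big\}.$$

Because $b_1^2<\alpha$, it follows that $\nu/(r\lambda)\to\infty$.

Let $\mathcal B$ be the set of $\mathbf y$ such that $n_i(\mathbf y)\notin(\nu_i/2,2\nu_i)$ for some $i$. Each count is a sum of independent indicators, so its variance is at most its mean. By Chebyshev's inequality, $\Pr\{\mathbf x+\mathbf Z\notin\mathcal B\}\le4/\nu$ for every poor $\mathbf x$. By the binomial Chernoff bounds, $\Pr\{\sqrt v\,\mathbf Z\in\mathcal B\}\le6e^{-\nu/8}$. Now (9) gives

$$\ln M_{\rm poor}\le nC+K\sqrt n-\nu/8 .$$

This is eventually smaller than the bound (10). Adding the two subcodes and letting $b_2\downarrow b$, we obtain $\liminf L(\delta)/B_n\ge F(b)$. Taking the supremum over $b<\sqrt\alpha$ proves the lower bound in (b).

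**Common randomness.** Use the attack on rich codewords with $\theta=1$, with fixed groups among the first $m$ indices, and with an independent random sign on each spike. This interference is independent of the key. Hence some value of the key gives a code with average error probability at most $\delta$.

Each term of $\Lambda_i$ is now averaged over two signs, and the bound $\mathbf E\ln(1+\Lambda_i)\le\ln3+\lambda$ is unchanged. For every codeword, $\langle\mathbf x,\mathbf S\rangle$ has mean zero and variance at most $\lambda^2n\gamma/\ell=O(n)$. Lemma 2 and (8) give $\ln M\le nC-\alpha r\lambda/2+K\sqrt n$. This completes the proof of Theorem 1. ∎

## 5 Proof of Theorem 2

We use two classical facts [16, Theorems 3.20, 5.6 and 13.4].

- *Gaussian concentration.* If $f$ is 1-Lipschitz, then $\mathrm{Var}f(\mathbf Z)\le1$ and $\Pr\{f(\mathbf Z)-\mathbf Ef(\mathbf Z)\ge t\}\le e^{-t^2/2}$ for $t\ge0$.
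- *Sudakov's inequality.* If $\mathbf s_1,\dots,\mathbf s_M$ have pairwise distances at least $\epsilon$, then $\epsilon\sqrt{\ln M}\le K\,\mathbf E\max_i\langle\mathbf s_i,\mathbf Z\rangle$, with an absolute constant $K$.

For a convex set $\mathcal K$ containing the origin, define $N\ge0$ by

$$N^2(\mathbf x)=\|\mathbf x\|^2-\mathrm{dist}^2(\mathbf x,\mathcal K)=\sup_{\mathbf s\in\mathcal K}\big[2\langle\mathbf s,\mathbf x\rangle-\|\mathbf s\|^2\big].$$

Thus $\Phi(\mathcal K)=\mathbf EN^2(\mathbf Z)$.

**Lemma 3.** *The function $N$ is subadditive and 1-Lipschitz. For $t\ge1$, it satisfies $\sqrt t\,N(\mathbf x)\le N(t\mathbf x)\le tN(\mathbf x)$. For $t\ge0$,*

$$\Pr\big\{|N(\mathbf Z)-\sqrt{\Phi(\mathcal K)}|\ge1+t\big\}\le2e^{-t^2/2}. \tag{12}$$

*Proof.* The function $N^2$ is convex and vanishes at the origin, which gives the lower scaling bound. The upper one follows from $\mathcal K/t\subseteq\mathcal K$. Convexity and the upper bound give

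$$N^2(\mathbf x+\mathbf z)\le\frac{N^2(\mathbf x)}\theta+\frac{N^2(\mathbf z)}{1-\theta},\qquad0<\theta<1 .$$

Minimizing over $\theta$ proves subadditivity. Since $N(\mathbf z)\le\|\mathbf z\|$, the Lipschitz property follows. The variance bound gives $0\le\sqrt{\Phi(\mathcal K)}-\mathbf EN(\mathbf Z)\le1$, and concentration then gives (12). ∎

### 5.1 Achievability

Take $\mathcal K=\mathcal S-\mathcal S$ and write $\Phi=\Phi(\mathcal K)$. Draw $M$ independent $\mathcal N(0,\gamma I)$ codewords, and decode by minimizing $\mathrm{dist}(\mathbf y-\mathbf x_i,\mathcal S)$. For the transmitted codeword, this distance is at most $\|\mathbf Z\|$. Hence, for any $\mathbf s\in\mathcal S$, an error implies

$$\mathrm{dist}(\mathbf x_i+\mathbf Z-\mathbf x_k,\mathcal K)\le\|\mathbf Z\|\quad\text{for some }k\ne i . \tag{13}$$

This event does not involve $\mathbf s$.

Fix $\mathbf z$ and $\mathbf y=\mathbf x_i+\mathbf z$, and let $\mathbf G$ be a standard Gaussian vector. By Markov's inequality and completion of the square,

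$$\begin{aligned}\Pr\{\mathrm{dist}(\mathbf y-\mathbf X_k,\mathcal K)\le\|\mathbf z\|\}&\le e^{\|\mathbf z\|^2/2}\,\mathbf E\exp\big\{-\tfrac12\|\mathbf y-\mathbf X_k\|^2+\tfrac12N^2(\mathbf y-\mathbf X_k)\big\}\\&=\exp\Big\{-nC+\frac{\|\mathbf z\|^2}2-\frac{\|\mathbf y\|^2}{2v}\Big\}\ \mathbf E\exp\big\{\tfrac12N^2(\mathbf y/v+\sqrt\alpha\,\mathbf G)\big\}.\end{aligned}$$

By Lemma 3, $N(\mathbf y/v+\sqrt\alpha\,\mathbf G)$ is $\sqrt\alpha$-Lipschitz in $\mathbf G$, with mean at most $\omega=N(\mathbf y/\sqrt v)+\sqrt\Phi$. It is therefore at most $\omega+\sqrt\alpha\,\xi$, where $\xi\ge0$ and $\Pr\{\xi>t\}\le e^{-t^2/2}$. Since

$$(\omega+\sqrt\alpha\,\xi)^2\le\frac{\omega^2}{1-\sqrt\alpha}+\sqrt\alpha\,\xi^2$$

and $\alpha<1$, the last expectation is at most $(1-\sqrt\alpha)^{-1}\exp\{\omega^2/(2-2\sqrt\alpha)\}$.

Both $\mathbf Z$ and $\mathbf Y/\sqrt v$ are standard Gaussian vectors. So, except with probability $\delta/20$, we have $\|\mathbf Z\|^2-\|\mathbf Y\|^2/v\le K\sqrt n$ and $\omega\le2\sqrt\Phi+K$. By the union bound, (13) has probability at most $\delta/10$ when $M=\lceil\exp\{nC-K\Phi-K\sqrt n\}\rceil$ and $K$ is large enough.

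Each codeword meets the power constraint with probability at least $1/2$. Its conditional probability of (13), given the codebook, exceeds $\delta$ with probability at most $1/10$. Some codebook therefore contains at least $2M/5$ codewords that are good in both respects. Keeping these gives $L(\delta)\le K\Phi+K\sqrt n$.

### 5.2 Converse

We first prove that for every $\mathbf w\in\mathcal S$,

$$L(\delta)\ge c\,\Phi(\mathcal S-\mathbf w)-K\sqrt n . \tag{14}$$

Let the receiver subtract $\mathbf w$, and put $\mathcal K=\mathbf w-\mathcal S$. The interference can then subtract any element of $\mathcal K$ from the codeword. Write $\omega^2=\Phi(\mathcal K)=\Phi(\mathcal S-\mathbf w)$.

Taking $\mathcal B=\mathbb R^n$ in (9) gives $L(\delta)\ge-K\sqrt n$. We may therefore assume that $\omega$ exceeds a large constant. Choose $\epsilon>0$ with $1+2\epsilon\le(1-\epsilon)v^{1/4}$, and split the code in two.

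Consider first the codewords with $N(\mathbf x)\ge\epsilon\omega$. Let the interference subtract the projection of $\mathbf x$ on $\mathcal K$. The remaining signal has energy $\|\mathbf x\|^2-N^2(\mathbf x)\le n\gamma-\epsilon^2\omega^2$. Apply (8) to this signal, with $\mathbf s=\mathbf 0$. By Lemma 2, the logarithm of the number of such codewords is at most

$$nC-\frac{\epsilon^2\omega^2}{2v}+K\sqrt n .$$

For the other codewords, subtract nothing, and let $\mathcal B=\{\mathbf y:N(\mathbf y)\le(1+2\epsilon)\omega\}$. By subadditivity and scaling, respectively,

$$\Pr\{\mathbf x+\mathbf Z\notin\mathcal B\}\le\Pr\{N(\mathbf Z)\ge(1+\epsilon)\omega\},$$

$$\Pr\{\sqrt v\,\mathbf Z\in\mathcal B\}\le\Pr\{N(\mathbf Z)\le(1-\epsilon)\omega\}.$$

By (12), both probabilities are at most $2e^{-\epsilon^2\omega^2/8}$. By (9), the logarithm of the number of these codewords is at most $nC-\epsilon^2\omega^2/8+K\sqrt n$. This proves (14).

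It remains to pass from translates of $\mathcal S$ to its difference set.

**Lemma 4.** *There is an absolute constant $K$ such that, for every nonempty closed convex set $\mathcal S$,*

$$\Phi(\mathcal S-\mathcal S)\le K\Big[1+\sup_{\mathbf w\in\mathcal S}\Phi(\mathcal S-\mathbf w)\Big].$$

*Proof.* By intersecting with large balls and using monotone convergence, we may assume that $\mathcal S$ is compact. Denote the expression in brackets by $t^2$, with $t\ge1$. Let $N$ and $N_{\mathbf w}$ be the functions associated with $\mathcal S-\mathcal S$ and $\mathcal S-\mathbf w$, respectively.

For $\mathbf w\in\mathcal S$, the definition of $\Phi$ gives

$$\mathbf E\sup\{\langle\mathbf s-\mathbf w,\mathbf Z\rangle:\ \mathbf s\in\mathcal S,\ \|\mathbf s-\mathbf w\|\le t\}\le t^2 .$$

By Sudakov's inequality, a $(t/2)$-separated subset of $\mathcal S$ has at most $e^{K_1t^2}$ points within distance $t$ of $\mathbf w$, where $K_1$ is absolute. Let $\mathcal W$ be a maximal $t$-separated subset of $\mathcal S$. It is a finite $t$-net.

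Fix $\mathbf z$, and let $\mathbf h=\mathbf s-\mathbf s'$, with $\mathbf s,\mathbf s'\in\mathcal S$, attain the supremum defining $N^2(\mathbf z)$. The points $(\mathbf w'+\mathbf s')/2$, for $\mathbf w'\in\mathcal W$, belong to $\mathcal S$ and are $(t/2)$-separated. Assign to each of them a point $\mathbf w\in\mathcal W$ within distance $t$. At least $e^{-K_1t^2}|\mathcal W|$ distinct points $\mathbf w$ are obtained.

For such a pair $(\mathbf w',\mathbf w)$, put $\mathbf e=(\mathbf w'+\mathbf s')/2-\mathbf w$. Then $\|\mathbf e\|\le t$, and both $\mathbf e$ and $\mathbf e+\mathbf h/2$ belong to $\mathcal S-\mathbf w$. Hence

$$N_{\mathbf w}^2(\mathbf z)+N_{\mathbf w}^2(-\mathbf z)\ge\langle\mathbf h,\mathbf z\rangle-\|\mathbf e+\mathbf h/2\|^2-\|\mathbf e\|^2,$$

and therefore

$$N_{\mathbf w}^2(\mathbf z)+N_{\mathbf w}^2(-\mathbf z)\ge\tfrac12N^2(\mathbf z)-3t^2 . \tag{15}$$

For every $\mathbf z$, then, (15) holds for at least a fraction $e^{-K_1t^2}$ of $\mathcal W$. By averaging, there is a single $\mathbf w$ for which (15) holds at $\mathbf z=\mathbf Z$ with probability at least $e^{-K_1t^2}$.

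By (12), for a large absolute constant $K_2$, the inequalities

$$N(\mathbf Z)\ge\sqrt{\Phi(\mathcal S-\mathcal S)}-K_2t,\qquad N_{\mathbf w}(\pm\mathbf Z)\le(1+K_2)t$$

hold together with probability greater than $1-e^{-K_1t^2}$. Some $\mathbf z$ satisfies both these inequalities and (15). It follows that $\Phi(\mathcal S-\mathcal S)\le Kt^2$. ∎

Combining (14), Lemma 4 and Section 5.1 with Lemma 1 completes the proof of Theorem 2. ∎

## 6 Summary and Outlook

Summable interference preserves the weak-noise exponent of [1], but in the worst case it has a definite price. For $\sqrt n\ll m\le n$ orthogonal waveforms, this price is the leading correction to the exponent. We found its constant for deterministic systems when $\gamma\ge2$, and for systems with common randomness at every SNR. For general convex classes, the price is governed by the effective dimension $\Phi(\mathcal S-\mathcal S)$, and the exponent is preserved exactly when this dimension is $o(n)$.

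The constant for deterministic systems at $\gamma<2$ remains open. At $\gamma=1$, for example, Theorem 1 places it between $0.530$ and $0.559$. It would also be of interest to find the exact constant for non-orthogonal waveforms, and a counterpart of Theorem 2 for non-convex classes.
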